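# THE EXACT COST OF MODEL FUNCTIONS IN MULTI-PARAMETER REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many linear systems must be solved to approximate the discrepancy of Tikhonov regularization with $d$ quadratic penalties, uniformly on a convex body $K$ of logarithmic parameters. The error $\varepsilon$ is relative to the minimum of the Tikhonov functional. The cost is that of deterministic black-box algorithms in exact arithmetic, in the worst case over all operators and data. As $\varepsilon\to0$, this cost is asymptotic to
$$\frac{\operatorname{cap}K}{d!\,(4\pi)^d}\log^d\frac1\varepsilon ,$$
where $\operatorname{cap}K$ is the Monge–Ampère capacity of $K$ in an explicit tube domain. It is attained by parameters chosen independently of the problem. We evaluate the constant in the limit of wide parameter ranges, where an explicit hexagonal grid is optimal for $d=2$. For $d\ge2$ we also show that a single discrepancy surface in a fixed parameter range costs order $\log^d(1/\varepsilon)$ in general, and order $\log^{d-1}(1/\varepsilon)$ under a transversality condition.

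## 1. Introduction

With several regularization parameters, the discrepancy principle determines a curve or a surface of admissible choices. Lu and Pereverzev [10] proved that, under link and smoothness conditions, all its points give an accuracy of optimal order. The curve was studied further in [11], and rules for selecting a point on it were proposed in [6, 7, 8]. The L-hypersurface [5] also requires the discrepancy and the penalties as functions of all parameters.

Each value of these functions costs one linear system. For this reason Lu and Pereverzev, extending [9], replace the minimum of the Tikhonov functional by a cheap model function. In their experiments a discrepancy curve is recovered from about 8000 systems, against 40000 for a grid search. This leaves open how many systems are necessary, and which model function and parameters achieve that number. The goal of this paper is to answer these questions, with the exact asymptotic constant.

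The closest results come from model reduction. For one parameter, logarithmically spaced solutions give exponential convergence [12], and sharp rates are governed by Zolotarev numbers [3]. For $d$ parameters, polynomial approximation gives bounds of the form $\exp(-cn^{1/d})$ for the Kolmogorov widths of the set of solutions, with improvements under special structure [1]. We are not aware of a sharp exponent for $d\ge2$. Moreover, the discrepancy is only a scalar, while $n$ solutions supply about $n^2$ inner products. A bound on widths therefore does not by itself say what the discrepancy costs.

In Section 2 we state the main theorem. Its proof reduces the problem, without loss in the exponent, to Kolmogorov's problem on the widths of classes of holomorphic functions. We use the solution of that problem, due to Zakharyuta and Nivoche [15], in the form given in [2]. Section 3 constructs the model function, and Section 4 shows that no algorithm does better. In Section 5 we evaluate the constant for wide ranges. For two parameters the leading term becomes
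$$\frac{3}{16\pi^4}\,\log\frac{\alpha_{\max}}{\alpha_{\min}}\,\log\frac{\beta_{\max}}{\beta_{\min}}\,\log^2\frac1\varepsilon .$$
Section 6 treats a single discrepancy surface. No link condition, commutativity or smoothness of the solution is assumed.

## 2. The multi-parameter discrepancy and its cost

A *problem* consists of linear operators $A,B_1,\dots,B_d$ from a real Hilbert space $X$ into Hilbert spaces, together with noisy data $y$.

**Assumption A1.** The operators are bounded, and $\|Ax\|^2+\sum_i\|B_ix\|^2\ge c\|x\|^2$ for some $c>0$.

Closed unbounded penalties are covered by passing to the graph norm. Neither $c$ nor the operator norms enter our estimates.

We write the regularization parameters as $\alpha_i=e^{t_i}$, $t\in\mathbb R^d$. Put $t_0=0$, $B_0=A$, $r_0(x)=Ax-y$, and $r_i(x)=B_ix$ for $i\ge1$. The Tikhonov functional
$$\Phi(t;x)=\sum_{i=0}^d e^{t_i}\|r_i(x)\|^2$$
has the minimizer $x(t)=H(t)^{-1}A^*y$, where $H(t)=\sum_{i=0}^de^{t_i}B_i^*B_i$. Let
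$$F(t)=\Phi(t;x(t)),\qquad J_i(t)=e^{t_i}\|r_i(x(t))\|^2,\qquad G(t)=J_0(t).$$
The discrepancy surfaces are the level sets of $G$. If $F$ vanishes somewhere, then $x(t)$ is constant, and we exclude this trivial case.

We use the inner product $\langle v,v'\rangle_t=\langle H(t)v,v'\rangle$, with norm $\|\cdot\|_t$ and distance $\operatorname{dist}_t$. Then
$$\Phi(t;x)=F(t)+\|x-x(t)\|_t^2. \tag{2.1}$$
Replacing $t$ by $t'$ changes $\Phi$, $F$ and $\|\cdot\|_t^2$ by a factor of at most $e^{|t-t'|}$.

An *algorithm* is given $X$, $A^*y$ and $\|y\|$. In one *step* it either chooses $v\in X$, or chooses any $t\in\mathbb R^d$ and $f\in X$ and obtains $v=H(t)^{-1}f$. In both cases it also obtains all the vectors $B_i^*B_iv$, $0\le i\le d$. Its choices are deterministic and may depend on earlier results. All other computation is free.

Let $K\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Denote by $N(K,\varepsilon)$ the least $n$ such that an algorithm with at most $n$ steps returns, for every problem, a function $\widehat G$ with
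$$|\widehat G(t)-G(t)|\le\varepsilon F(t),\qquad t\in K. \tag{2.2}$$
We also consider the worst-case width of the set of regularized solutions,
$$w_n(K)=\sup_{\text{problems}}\ \inf_{\dim S\le n}\ \max_{t\in K}\frac{\operatorname{dist}_t(x(t),S)}{F(t)^{1/2}} .$$

The answer involves the following pair of dual norms on $\mathbb R^d$, where $\zeta_0=0$:
$$p(\zeta)=\frac1\pi\max_{0\le i,j\le d}|\zeta_i-\zeta_j|,\qquad h(\xi)=\frac\pi2\Big(\sum_{i=1}^d|\xi_i|+\Big|\sum_{i=1}^d\xi_i\Big|\Big).$$
Let $T_\theta=\{z\in\mathbb C^d:p(\operatorname{Im}z)<\theta\}$. The relative capacity [4] of $K$ in a domain $\Omega\supset K$ is
$$C(K,\Omega)=\sup\Big\{\int_K(dd^cU)^d:\ U\text{ plurisubharmonic in }\Omega,\ -1\le U\le0\Big\},$$
with $dd^c=2i\partial\bar\partial$. We call $\Omega$ *admissible* if it is bounded and convex, contains $K$, and has closure in $T_1$. Put
$$\operatorname{cap}K=\inf_{\Omega\text{ admissible}}C(K,\Omega),\qquad \gamma=2\pi\Big(\frac{d!}{\operatorname{cap}K}\Big)^{1/d}.$$
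This capacity is finite, and it is positive by (5.1) below.

**Theorem 2.1.** *For every $d\ge1$ and every convex body $K\subset\mathbb R^d$,*
$$\lim_{n\to\infty}\frac{-\log w_n(K)}{n^{1/d}}=\gamma,\qquad 
\lim_{\varepsilon\to0}\frac{N(K,\varepsilon)}{\log^d(1/\varepsilon)}=\frac{\operatorname{cap}K}{d!\,(4\pi)^d}.$$
*The second limit is attained by computing $x(t)$ at points of $K$ that depend only on $K$ and $\varepsilon$. The same computation gives $F,J_1,\dots,J_d$ on $K$ with error at most $\varepsilon F$.*

The proof occupies Sections 3 and 4. For a domain $\Omega\supset K$, let $\kappa_n(K,\Omega)$ be the Kolmogorov $n$-width, in the complex space $C(K)$, of the functions that are holomorphic and bounded by $1$ in $\Omega$. We use the following known result.

**Theorem 2.2** ([15], [2]). *If $\Omega\subset\mathbb C^d$ is strictly hyperconvex and $K\subset\Omega$ is compact and non-pluripolar, then*
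$$\lim_{n\to\infty}\frac{-\log\kappa_n(K,\Omega)}{n^{1/d}}=2\pi\Big(\frac{d!}{C(K,\Omega)}\Big)^{1/d}.$$

Bounded convex domains are strictly hyperconvex, and convex bodies in $\mathbb R^d$ are non-pluripolar. Below, $C$ and $c$ denote positive constants independent of the problem, of $n$ and of $\varepsilon$.

## 3. A model function based on regularized solutions

**3.1. Complex regularization parameters.** The following half-plane argument is familiar from the theory of composites [13].

**Lemma 3.1.** *The function $x(t)$ extends holomorphically to $T_1$, with values in the complexification of $X$. For $\theta<1$, $z\in T_\theta$ and $t\in\mathbb R^d$,*
$$\|x(z)-x(t)\|_t\le\frac{e^{|\operatorname{Re}z-t|}}{\cos(\theta\pi/2)}F(t)^{1/2}.$$

*Proof.* The numbers $1,e^{z_1},\dots,e^{z_d}$ lie in a sector of opening $\theta\pi$. Hence
$$|\langle H(z)v,v\rangle|\ge\cos(\theta\pi/2)\|v\|^2_{\operatorname{Re}z},$$
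and $H(z)$ is invertible by the Lax–Milgram theorem. Set $x(z)=H(z)^{-1}A^*y$. The difference $v=x(z)-x(t)$ satisfies
$$H(z)v=-\sum_{i=0}^de^{z_i}B_i^*r_i(x(t)).$$
Testing with $v$ gives $\cos(\theta\pi/2)\|v\|_{\operatorname{Re}z}\le\Phi(\operatorname{Re}z;x(t))^{1/2}$. It remains to replace $\operatorname{Re}z$ by $t$ on both sides. ∎

**3.2. Properties of the model function.** Let $S$ be the span of the computed vectors, and let $x_S(t)$ minimize $\Phi(t;\cdot)$ over $S$. Our model functions are the Galerkin approximations
$$J_i^S(t)=e^{t_i}\|r_i(x_S(t))\|^2,\qquad G^S=J_0^S,\qquad F^S=\sum_{i=0}^dJ_i^S .$$
They can be evaluated without further steps.

Write $\partial_i=\partial/\partial t_i$ and $\partial_0=-\sum_{i\ge1}\partial_i$. The normal equation gives $H(t)\partial_ix=-e^{t_i}B_i^*r_i(x)$ for $0\le i\le d$. With $v=x(t)-x_S(t)$ we therefore have
$$J_i^S-J_i=e^{t_i}\|B_iv\|^2+2\langle\partial_ix,v\rangle_t .$$
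By (2.1), $v$ is $t$-orthogonal to $S$. Thus
$$|J_i^S-J_i|\le\operatorname{dist}_t(x,S)\big(\operatorname{dist}_t(x,S)+2\operatorname{dist}_t(\partial_ix,S)\big). \tag{3.1}$$

**Lemma 3.2.** *Suppose that $\operatorname{dist}_t(x(t),S)\le\eta F(t)^{1/2}$ on $K$, where $\eta\le1$. Then, for every $\mu>0$ and $0\le i\le d$,*
$$|J_i^S-J_i|\le C_{K,\mu}\,\eta^{2-\mu}F\quad\text{on }K.$$

*Proof.* Fix $t^0\in K$. Let $v$ be a unit vector orthogonal to $S$ in $\langle\cdot,\cdot\rangle_{t^0}$, and put $f(t)=\langle x(t),v\rangle_{t^0}/F(t^0)^{1/2}$. Then $|f|\le C\eta$ on $K$. By Lemma 3.1 and Cauchy's estimates, the derivatives of $f$ of order $k\ge1$ are bounded by $C_k$. The interpolation inequality on a convex body gives
$$\|\nabla f\|_\infty\le C\big(\|f\|_\infty^{1-1/k}\|\nabla^kf\|_\infty^{1/k}+\|f\|_\infty\big)\le C\eta^{1-1/k}.$$
Take $k\ge1/\mu$, take the supremum over $v$, and use (3.1). ∎

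**3.3. Choice of the parameters.**

**Proposition 3.3.** *Let $\Omega$ be admissible. There are at most $n+1$ points of $K$, independent of the problem, such that the span $S$ of the corresponding solutions satisfies*
$$\operatorname{dist}_t(x(t),S)\le C(n+1)\,\kappa_n(K,\Omega)\,F(t)^{1/2},\qquad t\in K.$$

*Proof.* Choose $V\subset C(K)$, of dimension $k\le n$, that approximates the unit ball of $H^\infty(\Omega)$ within $2\kappa_n$. Choose Fekete points $t^1,\dots,t^k\in K$, that is, points maximizing the modulus of the interpolation determinant of $V$. By Cramer's rule the Lagrange functions are bounded by $1$. Consequently, a function in that unit ball which vanishes at these points is bounded by $2(n+1)\kappa_n$ on $K$.

Add a fixed point $t^0\in K$. For a unit vector $v$ that is $t^0$-orthogonal to $S$, the function $\langle x(z)-x(t^0),v\rangle_{t^0}$ vanishes at $t^1,\dots,t^k$. By Lemma 3.1 it is bounded by $CF(t^0)^{1/2}$ in $\Omega$. Taking the supremum over $v$ proves the claim. ∎

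Now apply Theorem 2.2 and Lemma 3.2, and let $C(K,\Omega)\to\operatorname{cap}K$ and $\mu\to0$. We obtain
$$w_n(K)\le e^{-(\gamma-o(1))n^{1/d}},\qquad N(K,\varepsilon)\le(1+o(1))\Big(\frac{\log(1/\varepsilon)}{2\gamma}\Big)^d. \tag{3.2}$$
These are the upper bounds in Theorem 2.1, and the construction has the properties stated there.

## 4. Optimality of the model function approximation

**4.1. What an algorithm must compute.** We first show that the scalar $G(t)$ cannot be known unless the computed vectors nearly span $x(t)$. The device of changing an operator outside the explored subspace is taken from information-based complexity [14].

**Lemma 4.1.** *Run an algorithm on a problem, and let $S$ be the span of the vectors $v$ from its steps. Fix $t$ and put $D=\operatorname{dist}_t(x(t),S)$. There are two further problems on which the algorithm runs identically, and whose values at $t$ satisfy*
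$$F'=F''=F+D^2/2,\qquad G'-G''=D^2/4 .$$
*If the problem is a direct sum, the same holds with $x(t)$ and $S$ replaced by their components in one summand. In that case only the operators of this summand are changed.*

*Proof.* Let $\Pi$ be the $t$-orthogonal projection onto $S$, and let $Q=H(t)(I-\Pi)$. Then $Q$ is self-adjoint, $QS=0$, and $\langle Qx,x\rangle=\|(I-\Pi)x\|_t^2$.

In the first problem replace $Ax$ by $(Ax,Q^{1/2}x)$ and $y$ by $(y,0)$. In the second replace $B_1$ by $(B_1^*B_1+e^{-t_1}Q)^{1/2}$. The initial information is unchanged. Since $QS=0$, the result of each step is unchanged too, by induction.

At the point $t$ both functionals equal $\Phi(t;x)+\|(I-\Pi)x\|_t^2$. By (2.1), their common minimizer is
$$x'=\Pi x(t)+\tfrac12(I-\Pi)x(t),$$
and their minimum is $F+D^2/2$. The discrepancies differ by $\langle Qx',x'\rangle=D^2/4$. For a direct sum, apply this construction within the chosen summand. ∎

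An algorithm satisfying (2.2) returns the same value for both problems, so $D^2/4\le2\varepsilon(F+D^2/2)$. For $\varepsilon\le1/8$ it follows that, on every problem,
$$\operatorname{dist}_t(x(t),S)\le4\sqrt{\varepsilon F(t)},\qquad t\in K. \tag{4.1}$$

**4.2. A test problem.** Let $X_*$ be the space of functions on $\mathbb R^d$ with
$$\|x\|_*^2=\int\Big(1+\sum_ie^{-u_i}\Big)x(u)^2\,du<\infty .$$
Define $Ax=x$ and $B_ix=e^{-u_i/2}x$, with values in $L^2(\mathbb R^d)$, and take the data $\rho(u)=e^{-|u|}$. The regularized solutions are
$$x_*(t)(u)=\frac{\rho(u)}{1+\sum_ie^{t_i-u_i}} .$$
On $K$, the norms $\|\cdot\|_t$ are uniformly equivalent to $\|\cdot\|_*$, and $F$ lies between two positive constants. Put $a=1/(d+1)$ and $m(t)=\exp(-|t|^2/2-a\sum_it_i)$.

**Lemma 4.2.** *For each $\xi\in\mathbb R^d$ there is a complex-valued linear functional $v_\xi$ on $X_*$ such that*
$$v_\xi(x_*(t))=m(t)e^{i\xi\cdot t}\quad(t\in\mathbb R^d),\qquad \|v_\xi\|\le C(1+|\xi|)^Ce^{h(\xi)} .$$

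*Proof.* Let $k(u)=e^{a\sum u_j}/(1+\sum e^{u_j})$. Dirichlet's beta integral shows that $k$ is integrable and that
$$\hat k(\zeta)=\int k(u)e^{-i\zeta\cdot u}du=\Gamma\Big(a+i\sum_j\zeta_j\Big)\prod_{j=1}^d\Gamma(a-i\zeta_j).$$
Thus $1/\hat k$ is entire. By Stirling's formula, for bounded $\operatorname{Im}\zeta$,
$$|1/\hat k(\zeta)|\le C(1+|\zeta|)^Ce^{h(\operatorname{Re}\zeta)} .$$

Define $g$ by $\hat g(\zeta)=(2\pi)^{d/2}e^{-(\zeta-\xi)\cdot(\zeta-\xi)/2}/\hat k(\zeta)$. Then $(k*g)(t)=e^{i\xi\cdot t-|t|^2/2}$. Apply Plancherel's theorem on the planes $\operatorname{Im}\zeta\in\{-2,2\}^d$, and use $h(\operatorname{Re}\zeta)\le h(\xi)+h(\operatorname{Re}\zeta-\xi)$. This gives
$$\|e^{2|u|}g\|_{L^2}\le C(1+|\xi|)^Ce^{h(\xi)} .$$
The functional $v_\xi(x)=\int x(u)g(u)e^{|u|-a\sum u_j}\,du$ has both required properties. ∎

The function $h$ that arises here from the Gamma function is the support function of the base of $T_1$. This is why the upper and lower bounds have the same constant. In one dimension, a related connection between exponentially decaying symbols and capacities appears in [18].

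**4.3. Completion of the proof.** Theorem 2.2 concerns bounded domains, so we need a comparison with tubes.

**Lemma 4.3.** *For each $\theta\in(0,1)$ there is an admissible $\Omega$ such that $\kappa_n(K,\Omega)\le\kappa_n(K,T_\theta)$ for all $n$.*

*Proof.* For $z\in T_\theta$ and $\mu>0$ put $W=1+\sum_{j\ge1}e^{z_j}$ and
$$\psi_\mu(z)_i=\operatorname{Log}\frac{e^{z_i}+\mu W}{1+\mu W},\qquad 1\le i\le d.$$
The numbers $e^{z_i}+\mu W$, $0\le i\le d$, lie in the same sector of opening $\theta\pi$ as the numbers $e^{z_i}$. Their moduli lie between $\mu\cos(\theta\pi/2)$ and $1+\mu$ times $\sum_{j=0}^d|e^{z_j}|$. Hence $\psi_\mu$ is holomorphic and bounded, and $p(\operatorname{Im}\psi_\mu)\le\theta$.

Fix $\theta'\in(\theta,1)$ and an interior point $t^0$ of $K$. The map $\psi=t^0+(\psi_\mu-t^0)/\theta'$ sends $T_\theta$ into an admissible domain $\Omega$.

The set $K'=t^0+\theta'(K-t^0)$ lies in the interior of $K$. For small $\mu$, the inverse of $\psi_\mu$ on $K'$ is given by the same formula with parameter $-\mu/(1+(d+1)\mu)$. It tends uniformly to the identity as $\mu\to0$. So, for small $\mu$, the map $\psi$ has a continuous right inverse from $K$ into $K$.

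If $f$ lies in the unit ball of $H^\infty(\Omega)$, then $f\circ\psi$ lies in that of $H^\infty(T_\theta)$. Composing its approximants with the right inverse proves the claim. ∎

*Proof of Theorem 2.1.* Suppose that $\dim S\le n$ and $\operatorname{dist}_*(x_*(t),S)\le\eta\le e^{-1}$ on $K$. Let $\Pi$ be the orthogonal projection of $X_*$ onto $S$. As $v$ ranges over the complex-valued linear functionals, the functions $v(\Pi x_*(t))$ form a space $V\subset C(K)$ of dimension at most $n$. By Lemma 4.2,
$$\operatorname{dist}_{C(K)}\big(m(t)e^{i\xi\cdot t},V\big)\le C\min\{1,\ \eta(1+|\xi|)^Ce^{h(\xi)}\}. \tag{4.2}$$

Let $f$ be holomorphic and bounded by $1$ in $T_\theta$, where $\theta<1$. Shifting the contour in the Fourier transform gives
$$f(t)e^{-|t|^2/2}=\int b(\xi)e^{i\xi\cdot t}d\xi,\qquad |b(\xi)|\le Ce^{-\theta h(\xi)} .$$
Split the integral at $h(\xi)=L:=\log(1/\eta)$ and use (4.2). The distance from $fme^{-|t|^2/2}$ to $V$ is then at most
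$$CL^C\big(\eta e^{(1-\theta)L}+e^{-\theta L}\big)\le C\eta^{\theta^2}.$$
Dividing by the positive function $me^{-|t|^2/2}$, we get $\kappa_n(K,T_\theta)\le C\eta^{\theta^2}$.

Lemma 4.3, Theorem 2.2 and the inequality $C(K,\Omega)\ge\operatorname{cap}K$ now give
$$\eta\ge\exp\big(-(\gamma\theta^{-2}+o(1))n^{1/d}\big).$$
Letting $\theta\to1$ proves the lower bound for $w_n(K)$. By (4.1), we may take $n=N(K,\varepsilon)$ and $\eta=C\sqrt\varepsilon$. This proves the lower bound for $N(K,\varepsilon)$. Both bounds match (3.2). ∎

**Remark 4.4.** For $d\ge2$ the theorem remains true if, as in [10], $A$ is injective, the $B_i$ are self-adjoint and strictly positive, and $B_d=I$. Restrict the test problem to a large cube, which changes its widths arbitrarily little, and take $e^{-u_d/2}x\in L^2$ as the unknown. Lemma 4.1 changes only $A$ and $B_1$, and it preserves these properties.

The perturbed operators need not commute. The lower bound therefore does not cover algorithms that are told that the operators commute. It also does not cover randomized algorithms.

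## 5. Wide parameter ranges and numerical realization

In ill-posed problems the parameters range over many orders of magnitude. The capacity is then asymptotically a multiple of the volume $|K|$.

**Theorem 5.1.** *For every convex body $K\subset\mathbb R^d$,*
$$\operatorname{cap}K\ge\binom{2d}{d}\frac{|K|}{\pi^d}, \tag{5.1}$$
*and the ratio of the two sides tends to $1$ for the dilates $RK$ as $R\to\infty$. Consequently,*
$$\lim_{R\to\infty}\lim_{\varepsilon\to0}\frac{N(RK,\varepsilon)}{|RK|\log^d(1/\varepsilon)}=\frac{1}{d!\,(4\pi^2)^d}\binom{2d}{d}.$$

*Proof.* For a convex function of $\operatorname{Im}z$, the complex Monge–Ampère measure is $d!$ times the product of Lebesgue measure in $\operatorname{Re}z$ and the real Monge–Ampère measure. For the norm $p$, the latter is a point mass at $0$ of size $|\{h\le1\}|$.

Let $\Delta=\operatorname{conv}(0,e_1,\dots,e_d)$. Then $\{h\le1\}=\pi^{-1}(\Delta-\Delta)$, and $|\Delta-\Delta|=\binom{2d}{d}/d!$ by [17]. Hence $(dd^cp(\operatorname{Im}z))^d$ is Lebesgue measure on $\mathbb R^d$ multiplied by $c_d=\binom{2d}{d}\pi^{-d}$. The choice $U=p(\operatorname{Im}z)-1$ proves (5.1).

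For the converse, fix $\lambda>\mu>1$ and $\mu/\lambda<\theta<1$. Let $\chi\ge0$ be smooth and compactly supported, with $\chi=1$ on $K$, and put $\chi_R(z)=\chi(\operatorname{Re}z/R)$. Let $\Omega_R$ be the part of $T_\theta$ above a ball that contains the unit neighbourhood of $R\operatorname{supp}\chi$.

Given a competitor $U$ for $C(RK,\Omega_R)$, put
$$P=\lambda p(\operatorname{Im}z)-\mu,\qquad \widetilde U=\max(U,P).$$
Then $\widetilde U=U$ near the real points, and $\widetilde U=P$ where $p(\operatorname{Im}z)\ge\mu/\lambda$. Integration by parts gives
$$\int\chi_R\big[(dd^c\widetilde U)^d-(dd^cP)^d\big]=\int(\widetilde U-P)\,dd^c\chi_R\wedge\sum_{j=0}^{d-1}(dd^c\widetilde U)^j\wedge(dd^cP)^{d-1-j}.$$
The coefficients of $dd^c\chi_R$ are $O(R^{-2})$. By the Chern–Levine–Nirenberg inequality, applied on $O(R^d)$ balls of fixed radius, the right-hand side is $O(R^{d-2})$, uniformly in $U$. Therefore
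$$\operatorname{cap}(RK)\le\lambda^dc_dR^d\int\chi+O(R^{d-2}).$$
Let $R\to\infty$, and then $\lambda\to1$ and $\int\chi\to|K|$. ∎

For $d=1$ the constant is $1/(2\pi^2)$, in agreement with the Zolotarev rate. For $d=2$ the set $\{h\le1\}$ is a hexagon. Since it tiles the plane, lattice sampling [16] provides explicit parameters.

**Algorithm 1.** *Two-parameter model function.* Input: $K$, $\varepsilon$, $\nu\in(0,1)$ and a margin $r$.

1. Define $q$ by $\log q=\dfrac{4\pi^2(1-\nu)}{3\log(1/\varepsilon)}$.
2. Compute the regularized solutions for all $(\alpha,\beta)=(q^j,q^k)$, $j,k\in\mathbb Z$, such that $3$ divides $j+k$ and $(\log\alpha,\log\beta)$ lies within distance $r$ of $K$.
3. Return $G^S$, where $S$ is the span of these solutions.

**Theorem 5.2.** *Let $d=2$ and $r=3\pi/\sqrt\nu$. For all sufficiently small $\varepsilon$, depending only on $K$ and $\nu$, Algorithm 1 satisfies (2.2). As $\varepsilon\to0$, its number of steps is asymptotic to*
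$$\frac{3\,|K_r|}{16\pi^4(1-\nu)^2}\log^2\frac1\varepsilon ,$$
*where $K_r$ is the $r$-neighbourhood of $K$.*

For wide ranges and small $\nu$, this approaches the optimal cost in Theorem 5.1.

*Proof.* The lattice $\Lambda=\{(j,k)\log q:3\mid j+k\}$ has density $1/(3\log^2q)$, which gives the count.

Put $L=\log(1/\varepsilon)/(2-2\nu)$. The $2\pi$-dual of $\Lambda$ is generated by $(L/\pi)(1,1)$ and $(L/\pi)(2,-1)$. The translates of the hexagon $\{h\le L\}$ by this lattice tile the plane. Let $\varphi$ be a Schwartz function. Multiply Poisson's formula for $\sum_{t'\in\Lambda}\varphi(t')e^{-i\xi\cdot t'}$ by $e^{i\xi\cdot t}$ and average over the hexagon. Comparison with Fourier inversion gives
$$|\varphi(t)|\le\sum_{t'\in\Lambda}|\varphi(t')|+C\int_{h>L}|\hat\varphi(\xi)|\,d\xi. \tag{5.2}$$

Fix $t\in K$ and a unit vector $v$ that is $t$-orthogonal to $S$. Put $\theta=1-\nu/4$ and $f(z)=\langle x(z),v\rangle_t/F(t)^{1/2}$. This function vanishes at all lattice points within distance $r$ of $t$. Together with Lemma 3.1, this gives $|f(z)|\le Ce^{|\operatorname{Re}z-t|}$ in $T_\theta$.

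Apply (5.2) to $\varphi(z)=f(z)\exp(-L(z-t)\cdot(z-t)/r^2)$. The lattice sum is at most $CL^2e^{-L}$. Since $|\operatorname{Im}z|^2\le2\pi^2$ in $T_1$, a contour shift gives
$$|\hat\varphi(\xi)|\le Ce^{2\pi^2L/r^2-\theta h(\xi)} .$$
Now $\theta-2\pi^2/r^2>1-\nu/2$, so $|f(t)|\le Ce^{-(1-\nu/2)L}$. This is a constant times a power of $\varepsilon$ with exponent greater than $1/2$. Taking the supremum over $v$ and applying Lemma 3.2 completes the proof. ∎

## 6. Reconstruction of a single discrepancy surface

A single surface has dimension $d-1$, so one might expect it to be cheaper than the whole function $G$. In general it is not.

Let $d\ge2$ and fix $R>0$. We use the coordinates $t=(s_1+\tau,\dots,s_{d-1}+\tau,\tau)$, and let $K$ be given by $(s,\tau)\in[-R,R]^d$. Fixing $s$ fixes the ratios of the parameters. Thus $G$ is nondecreasing in $\tau$, as in one-parameter regularization. Let $\ell$ be the given squared threshold of the discrepancy principle.

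**Assumption A2.** $G(s,-R)\le\ell\le G(s,R)$ for all $s\in[-R,R]^{d-1}$.

**Assumption A3.** $\partial_\tau G\ge\sigma F$ at the points of $K$ where $G=\ell$, for a given $\sigma>0$.

To *reconstruct the surface* means to return a function $\hat\tau:[-R,R]^{d-1}\to[-R,R]$ such that $|G-\ell|\le\varepsilon F$ at every point $(s,\hat\tau(s))$.

**Theorem 6.1.** *As $\varepsilon\to0$, the least worst-case number of steps needed to reconstruct the surface is of exact order*

1. *$\log^d(1/\varepsilon)$ on the class of problems satisfying A2;*
2. *$\log^{d-1}(1/\varepsilon)$ on the class satisfying A2 and A3, for each fixed $\sigma\in(0,\sigma_0]$, where $\sigma_0=\sigma_0(d,R)>0$.*

*The upper bound in the second case holds for every $\sigma>0$. The constants depend on $d$, $R$ and, in the second case, $\sigma$.*

We need one more property of the test problem.

**Lemma 6.2.** *Let $\omega\ge1$, and let $t^1,\dots,t^k\in K$ have mutual distances at least $1/\omega$. If $S\subset X_*$ and $\dim S<k$, then*
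$$\eta:=\max_j\operatorname{dist}_*(x_*(t^j),S)\ge e^{-C\omega}.$$

*Proof.* The projections of the vectors $x_*(t^j)$ onto $S$ satisfy a nontrivial linear relation, with coefficients $b_j$. After scaling and relabelling, $\max_j|b_j|m(t^j)=b_1m(t^1)=1$. Since $k\le C\omega^d$, we have $\|\sum b_jx_*(t^j)\|_*\le C\omega^d\eta$. Lemma 4.2 gives
$$\Big|\sum_jb_jm(t^j)e^{i\xi\cdot t^j}\Big|\le C\omega^d\eta\,e^{C|\xi|}.$$

Take a Schwartz function $\varphi$ with $\varphi(0)=1$ and $\hat\varphi$ supported in the unit ball. For $M\ge1$, Fourier inversion yields
$$\Big|\sum_jb_jm(t^j)\varphi\big(M\omega(t^j-t^1)\big)\Big|\le C\omega^d\eta\,e^{CM\omega}.$$
By the separation of the points, the left-hand side is at least $1-CM^{-d-1}$. A sufficiently large fixed $M$ proves the claim. ∎

*Proof of Theorem 6.1.* **Upper bound in case 1.** Compute $\widehat G$ with accuracy $c\varepsilon$ by Theorem 2.1, and minimize $|\widehat G(s,\tau)-\ell|$ over $|\tau|\le R$. This suffices, because the values of $F$ on $K$ are comparable.

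**Upper bound in case 2.** Scale the data so that $F(0)=1$. By Lemma 3.1, both $G$ and $x(\cdot)-x(0)$ have uniformly bounded holomorphic extensions to a fixed neighbourhood of $K$. By monotonicity and A3, the root $\tau(s)$ of $G(s,\tau)=\ell$ is unique, and
$$c|\tau-\tau(s)|\le|G(s,\tau)-\ell|\le C|\tau-\tau(s)|\quad\text{on }K. \tag{6.1}$$

The implicit function theorem extends $\tau(s)$ holomorphically to a complex neighbourhood of the cube, whose size depends only on $d,R,\sigma$. Consider tensor Chebyshev interpolation in $s$ with $k^{d-1}$ nodes $s^j$. It approximates $x(s,\tau(s))$ and $(\partial_\tau x)(s,\tau(s))$ within $Ce^{-ck}$, and its Lebesgue constant is at most $Ck^{d-1}$.

Suppose that a function $\hat\tau$ with $|\hat\tau-\tau(\cdot)|\le\eta$ is known. Take $k=\lceil C\log(1/\eta)\rceil$, and compute $x$ and $\partial_\tau x=-\partial_0x$ at the points $(s^j,\hat\tau(s^j))$. This takes $2k^{d-1}$ steps. The span $S$ of these vectors approximates both $x$ and $\partial_0x$ within $Ck^{d-1}\eta$ throughout the strip $|\tau-\tau(s)|\le2\eta$. By (3.1),
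$$|G^S-G|\le Ck^{2d-2}\eta^2$$
in this strip.

Now minimize $|G^S(s,\tau)-\ell|$ subject to $|\tau-\hat\tau(s)|\le\eta$ and $|\tau|\le R$. By (6.1), the new error is at most $Ck^{2d-2}\eta^2$. This is at most $\eta^{3/2}$ when $\eta$ is below a fixed $\eta_0$. Case 1 supplies the accuracy $\eta_0$ at a fixed cost. Repeat the procedure until $\eta\le c\varepsilon$. The costs of the rounds grow geometrically, and their sum is $O(\log^{d-1}(1/\varepsilon))$.

**Lower bound in case 2.** The scalar functional $(x-1)^2+e^{t_d}x^2$ has the discrepancy function $g(\tau)=(1+e^{-\tau})^{-2}$. Take its direct sum with the test problem with data $b\rho$, and put $\ell=g(0)$.

Whatever its operators, a summand with data of norm $O(b)$ contributes $O(b^2)$ to $F$, $G$ and $\partial_\tau G$. This follows from $F\le\|y\|^2$ and Lemma 3.1. For small fixed $b$, Assumptions A2 and A3 therefore hold with some $\sigma_0>0$, also for the perturbations of the test summand in Lemma 4.1.

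Let an algorithm reconstruct the surface in $n$ steps, and let $S\subset X_*$ be the span of the $X_*$-components of its vectors. Apply Lemma 4.1 at $t=(s,\hat\tau(s))$. Both perturbed discrepancies are within $C\varepsilon$ of $\ell$, so
$$\operatorname{dist}_*(x_*(t),S)^2\le C\varepsilon/b^2 \tag{6.2}$$
on the whole returned surface. This surface contains at least $c\omega^{d-1}$ points at mutual distances at least $1/\omega$. Take $\omega=c_0\log(1/\varepsilon)$ with $c_0$ small. Lemma 6.2 then forces $n\ge c\omega^{d-1}$.

**Lower bound in case 1.** We construct a surface that oscillates through a set of dimension $d$. Again let $\omega=c_0\log(1/\varepsilon)$.

Let $X_1,\rho_1,m_1,x_1(\cdot)$ be the objects of Section 4.2 in dimension one. Let $v$ be the real part of the functional $v_\omega$ on $X_1$. For small $c_0$ and $\varepsilon$ we have $\|v\|^2\le\varepsilon^{-1/4}$. Fix $b_1>0$ such that
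$$b_1\max_{[-R,R]}m_1^2<g(0)-g(-R).$$
On $\mathbb R\oplus X_1$ consider the functional
$$\varepsilon^{-2}(x_0-1)^2+b_1\sqrt\varepsilon\,v(x)^2+e^{t_1}\|x-x_0\rho_1\|_{L^2}^2+e^{t_d}\|e^{-u/2}x\|_{L^2}^2 ,$$
in which the first two terms form the data misfit. Its minimum is $O(1)$ on $K$.

For fixed $x_0$, and without the second term, the minimizer is $x_0x_1(-s_1)$. The second term has rank one and multiplies $v(x)$ by $1+O(\sqrt\varepsilon\|v\|^2)$. Minimization over $x_0$ gives $x_0=1+O(\varepsilon^2)$. The discrepancy of this problem is therefore
$$\sqrt\varepsilon\,\big(E(s_1)+O(\varepsilon^{1/4})\big),\qquad E(s_1)=b_1m_1(-s_1)^2\cos^2(\omega s_1).$$

Add two direct summands: the scalar problem above with datum $\varepsilon^{1/4}$, and the $d$-dimensional test problem with data $b\rho$, where $b=\varepsilon^{3/8}$. For the sum we have $F\le C$ and
$$G(s,\tau)/\sqrt\varepsilon=g(\tau)+E(s_1)+O(\varepsilon^{1/4}).$$
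These relations persist under the perturbations of the last summand, so A2 holds with $\ell=\sqrt\varepsilon\,g(0)$. Thus (6.2) applies and gives $\operatorname{dist}_*(x_*(t),S)\le C\varepsilon^{1/8}$ on the returned surface. This surface satisfies
$$g(\hat\tau(s))=g(0)-E(s_1)+O(\varepsilon^{1/4}).$$

On each interval of length $\pi/\omega$ in $[-R,R]$, the function $E$ takes all values in a fixed interval $[0,b_2]$, $b_2>0$. Choose points $s_1$ at which it takes the values $jb_2/\omega$, $0\le j\le\omega$. The corresponding values of $\hat\tau$ differ by at least $c/\omega$. Do this on every second interval, and let $s_2,\dots,s_{d-1}$ range over a grid of mesh $1/\omega$.

We obtain at least $c\omega^d$ points of the returned surface at mutual distances at least $c/\omega$. For small $c_0$, Lemma 6.2 forces $n\ge c\omega^d$. ∎
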